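# THE LENGTH OF THE REFLEXION PROCESS FOR LINEAR INEQUALITIES TAKEN IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

## I. Statement of Problem and Main Results

**1. The reflexion process.** Let $p$ be a point outside a closed half-space $H$ of the euclidean space $E_n$. Its mirror image in the boundary of $H$ lies in $H$, and is at least as near as $p$ to each point of $H$. One may therefore try to solve a system

$$f_i(x)=a_i\cdot x+b_i\le 0,\qquad |a_i|=1\qquad(i=1,\dots,m)\tag{1.1}$$

by repeated reflexions. Let $A$ be its set of solutions. A *step* is the reflexion of a point in the hyperplane of any inequality which the point violates. A *run* of $N$ steps is thus a sequence $p_0,\dots,p_N$ with

$$p_\nu=p_{\nu-1}-\ell_\nu a_{j_\nu},\qquad \ell_\nu=2f_{j_\nu}(p_{\nu-1})>0.\tag{1.2}$$

A run can be prolonged unless its last point belongs to $A$.

Suppose that $A$ has interior points. Motzkin and Schoenberg **(7**, Theorem 1, Case 2**)** proved that the process terminates if $j_\nu$ always belongs to a most distant half-space. Their proof gives no bound for the number of steps. Athreya, Burdzy and Duarte **(1)** showed that it terminates for every choice of the $j_\nu$. Our problem is to find how long it can last when this choice is free.

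A thin angle in the plane shows that the answer must involve more than $m$ and $n$. Let $\kappa>1$, and assume that

$$A\text{ contains a ball with centre }z\text{ and radius }r>0,\qquad |p_0-z|\le\kappa r.\tag{1.3}$$

Denote by $N(m,\kappa)$ the supremum of the number of steps in a run, over all dimensions $n$, all systems of $m$ inequalities and all $p_0$ satisfying (1.3). This function was introduced by Burdzy and Duarte **(3**, Theorem 4.4**)**, who proved

$$N(m,\kappa)\le 2\pi\,308^{\,m-2}\,\kappa^{5m-9}\qquad(m\ge2).\tag{1.4}$$

This is the best published bound that we know. We shall find the exact order of $N(m,\kappa)$ in each variable when the other is fixed. The true exponent of $\kappa$ is $m-1$, and the growth in $m$ is only polynomial.

**2. Statement of the main theorems.**

THEOREM 1. *There is an absolute constant $c$, $0<c\le1$, such that for all $m\ge1$ and $\kappa>1$*

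$$\left(\frac{c\,\kappa}{\sqrt m}\right)^{m-1}\le N(m,\kappa)\le(10\kappa)^{m-1}.\tag{1.5}$$

*In particular, for fixed $m$, $N(m,\kappa)$ is of the exact order $\kappa^{m-1}$.*

THEOREM 2. *Let $\kappa>1$, and let $k$ be the largest integer less than $\kappa^2$. If $q_1,\dots,q_k$ are non-negative integers with sum $m$, then*

$$(q_1+1)\cdots(q_k+1)\le N(m,\kappa)+1\le\binom{m+k}{k}.\tag{1.6}$$

*In particular, for fixed $\kappa$, $N(m,\kappa)$ is of the exact order $m^k$.*

**3. Remarks.** (a) The upper bounds hold for every rule of selection, including that of **(7)**. The examples giving the lower bounds use the freedom of choice. We do not assert that the bounds are sharp for the rule of the most distant half-space, or when the dimension is restricted. The examples lie in $E_m$ for Theorem 1 and in at most $k$ dimensions for Theorem 2.

(b) When both variables grow, the theorems determine $\log(N+1)$ up to a constant factor.

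COROLLARY 1. *There is an absolute constant $C$ such that, for all $m\ge2$ and $\kappa>1$, with $k$ as in Theorem 2,*

$$\binom{m+k}{k}^{1/C}\le N(m,\kappa)+1\le\binom{m+k}{k}.$$

Indeed, put $N=N(m,\kappa)$, $s=\min(m,k)$ and $t=\max(m,k)/s$. The binomial coefficient is at most $(6t)^s$, and (1.6) gives $N+1\ge2^s$. If $m\ge k$, then (1.6) also gives $N+1\ge t^s$. If $m<k$, then (1.5) gives $(N+1)^4\ge(c^2t)^s$. So $C=4+\log_2(6/c^2)$ will do.

(c) We shall often verify (1.3) by the following observation.

$$\textit{If }a_i\cdot e\ge\rho>0\textit{ for all }i\textit{, then (1.3) holds for every }p_0\textit{ and every }\kappa>|e|/\rho.\tag{1.7}$$

To see this, take $z=p_0-se$ and $r=s\rho-\max f_i(p_0)$, with $s$ large.

The successive velocities of a billiard particle in a polyhedral cone form a run for the homogeneous system defining the cone. Letting $\kappa$ decrease to $1/\rho$, we obtain a quantitative form of a theorem of Sinai **(9)**.

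COROLLARY 2. *Let a convex polyhedral cone with $m$ walls and vertex at the origin contain a ball of radius $\rho$ centred at a unit vector. A billiard trajectory in the cone which meets one wall at a time has at most*

$$\min\left\{(10/\rho)^{m-1},\ \binom{m+\lfloor\rho^{-2}\rfloor}{m}-1\right\}$$

*collisions.*

(d) Several ideas below have earlier sources. Chen **(4)** and Burdzy and Duarte **(3)** control the progress of the path, find a distant hyperplane, and argue by induction on $m$. Lemma 1 is a form of their estimates, and the order $\kappa$ of the upper bound for $m=2$ is in **(3)**. The gain in § 5 comes from carrying the ratio of length to diameter through the induction.

The counting in § 8 is modelled on the description of length in a reflexion group by positive roots **(6**, Chapter 1**)**. It is combined with the inequality behind the perceptron theorem **(8)**. The example of § 9 extends the doubling by which Burago and Ivanov **(2)** obtain exponentially many collisions in a nearly rectangular cone.

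Parts II and III contain the proofs of the two theorems. Part IV extends the upper bound of Theorem 2 to relaxation parameters slightly less than 2.

## II. A Proof of Theorem 1

**4. On the length and the diameter of a run.** The *length* of a run is $L=\sum\ell_\nu$. Its *diameter* $D$ is the greatest distance between two of its points. From (1.2), for every point $y$,

$$|p_{\nu-1}-y|^2-|p_\nu-y|^2=-2\ell_\nu f_{j_\nu}(y).\tag{2.1}$$

Under (1.3) we have $f_i(z)\le-r$ for all $i$. Hence $|p_\nu-z|$ decreases, and every stretch of consecutive steps is itself a run satisfying (1.3).

LEMMA 1. *Let a run of $N\ge1$ steps satisfy (1.3). Then*

$$D\le L\le\kappa\,|p_N-p_0|\le\kappa D.\tag{2.2}$$

*Moreover, for each of its points $p_\nu$ there is an index $i$, used in the run, such that*

$$|f_i(p_\nu)|\ge D/(4\kappa).\tag{2.3}$$

*Proof.* Summing (2.1) with $y=z$, we get

$$2rL\le|p_0-z|^2-|p_N-z|^2\le2\kappa r\,|p_N-p_0|.$$

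The other inequalities in (2.2) are evident.

Given $p_\nu$, choose a point of the run at a distance $\Delta\ge D/2$ from it. By (2.2), the stretch between the two points has length at most $\kappa\Delta$. Summing (2.1) over this stretch with $y=p_\nu$ gives $\Delta^2\le2\kappa\Delta\max|f_i(p_\nu)|$, the maximum being over the indices used. This proves (2.3).

**5. Proof of the upper bound.** Two consecutive steps cannot use the same index, which settles the case $m=1$. For $m\ge2$ we show that a run of $N\ge1$ steps which satisfies (1.3) and uses at most $m$ indices has

$$N\le S_m\,L/D,\qquad S_m=10\,(10\kappa)^{m-2}.\tag{2.4}$$

By (2.2) this implies $N\le\kappa S_m=(10\kappa)^{m-1}$.

(a) *The case $m=2$.* We may assume $N\ge2$. The two indices, say 1 and 2, alternate. Put $a_1\cdot a_2=-\cos\varphi$, where $0\le\varphi\le\pi$. Then (1.2) gives

$$\ell_{\nu-1}+\ell_{\nu+1}=2\ell_\nu\cos\varphi\qquad(1<\nu<N).\tag{2.5}$$

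The positive sequence $\ell_\nu$ is therefore concave. If $\ell$ is its largest term, it follows that $L\ge(N-1)\ell/2$.

We also have $(N-1)\varphi\le\pi$. This is clear if $N=2$ or $\varphi=0$. Otherwise (2.5) gives $0<\varphi<\pi/2$, and $\ell_\nu$ is a fixed positive multiple of $\sin(\nu\varphi+\varphi_0)$ for some $\varphi_0$. All $N$ arguments must then lie under one arch of the sine.

The difference of two points of the run is $\pm(\alpha a_1+\beta a_2)$, where $\alpha$ and $\beta$ are the two sums of alternate $\ell_\nu$ over a stretch. Each set $\{\nu:\ell_\nu>t\}$ is an interval, on which alternating signs have sum $0$ or $\pm1$. Integrating over $t$, we find $|\alpha-\beta|\le\ell$. Also $\min(\alpha,\beta)\le(N-1)\ell$ and $|a_1+a_2|\le\varphi$. Hence $D\le(1+\pi)\ell$, and

$$N\le1+2L/\ell\le(3+2\pi)L/D<10L/D.$$

(b) *The passage from $m-1$ to $m$, for $m\ge3$.* Put $\varepsilon=D/(4\kappa)$. To the $\nu$th step we attach a stretch containing it, as follows. By Lemma 1, choose a used index $i$ with $|f_i(p_{\nu-1})|\ge\varepsilon$. If $j_\nu=i$, take this step alone. If $j_\nu\ne i$, take the longest stretch which contains the step and does not use $i$. Each attached stretch uses at most $m-1$ indices.

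Call an attached stretch *inner* if it contains neither the first nor the last step of the run. *Every inner stretch has diameter at least $\varepsilon$.* This is clear when $j_\nu=i$. Otherwise the stretch is preceded and followed by steps which use $i$. So $f_i$ is negative at its first point and positive at its last, while $|f_i|\ge\varepsilon$ at its point $p_{\nu-1}$. Thus $f_i$ varies by at least $\varepsilon$ on the stretch.

Among the attached stretches containing the first step, keep the longest, and do the same for the last step. By the induction hypothesis and (2.2), each of these two has at most $\kappa S_{m-1}$ steps. Among the inner stretches, keep a minimal subfamily with the same union. No step lies in three members of this subfamily, so their lengths add up to at most $2L$.

The stretches kept cover the run. Applying the induction hypothesis to the inner ones, we get

$$N\le2\kappa S_{m-1}+S_{m-1}\frac{2L}{\varepsilon}\le10\kappa S_{m-1}\frac LD.$$

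This proves (2.4).

**6. A slow rotation produced by three half-spaces.** In §§ 6 and 7 all inequalities are homogeneous, and $0<\rho\le\rho_0$, where $\rho_0$ is a sufficiently small absolute constant. The constants in the $O$-terms are absolute.

Let $u,v,w$ be orthonormal vectors. Put $\gamma=\sqrt{1-2\rho^2}$ and $\psi=\arctan(2\rho/\gamma)$, so that $\sin\psi=2\rho/\sqrt{1+2\rho^2}$. Define the unit vectors

$$a^\pm=-\gamma u+\rho(w\pm v),\qquad w'=u\sin\psi+w\cos\psi.\tag{2.6}$$

Let $T$ be the result of reflecting successively in the hyperplanes through the origin with normals

$$a^+,\ u,\ a^-,\ a^+,\ u,\ a^-.$$

LEMMA 2. (i) *Let $|x-v|\le1/100$ and $|u\cdot x|\le\rho/20$. Starting from $x$, the six reflexions are steps for the system with normals $a^+,u,a^-$. The amounts by which the successive inequalities are violated differ by less than $\rho/10$ from $\rho,2\rho,\rho,\rho,2\rho,\rho$.*

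(ii) *$T$ fixes every vector orthogonal to $v$ and $w'$, and*

$$Tv=v\cos\theta-w'\sin\theta,\qquad Tw'=w'\cos\theta+v\sin\theta,$$

*where $\theta=8\rho^2+O(\rho^4)$ depends only on $\rho$.*

*Proof.* Let $\rho U,V,W$ be the components of $x$ along $u,v,w$. Each of the six reflexions changes the last two components by $O(\rho^2)$. Computing the violations in turn, we find that up to $O(\rho^3)$ they are $\rho$ times

$$V+W-U,\quad 2V+2W-U,\quad V+3W-U,$$
$$V-3W+U,\quad 2V-2W+U,\quad V-W+U.$$

These numbers are within $0.09$ of $1,2,1,1,2,1$, which proves (i).

The first three reflexions carry $\gamma u-2\rho w$ successively to

$$-\gamma u+2\rho v,\qquad\gamma u+2\rho v,\qquad-\gamma u+2\rho w.$$

In the space spanned by $u,v,w$, their product has determinant $-1$ and reverses this vector. It therefore acts as a rotation in the orthogonal plane, which is spanned by $v$ and $w'$. Its square $T$ has the form stated in (ii).

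To find $\theta$, take $x=v$. Each of the four reflexions with normal $a^\pm$ lowers the component along $w$ by $2\rho^2+O(\rho^4)$. Hence $\sin\theta\cos\psi=8\rho^2+O(\rho^4)$. Since $Tv$ is near $v$, (ii) follows.

**7. Proof of the lower bound.** The six steps of Lemma 2 can be repeated a number of times of order $\rho^{-2}$. Between repetitions we shall insert small copies of a run already constructed. The normal $u$ will belong to the old system, so that each factor $\rho^{-2}$ costs only two new inequalities.

Consider a system of $m$ homogeneous inequalities in $E_m$, one of whose normals is called $u$, together with a vector $e$. A run of length $L$ from $\xi-\delta$ to $\xi+\delta$ will be called *standard of order $m$* if

$$a_i\cdot e=\rho\quad(i=1,\dots,m),\qquad|e|^2\le8m,\tag{2.7}$$

$$\xi\cdot u=\xi\cdot e=0,\qquad\delta\cdot u=1,\tag{2.8}$$

$$|\delta|\le\frac1{5\rho},\qquad|\xi|\le\frac1\rho,\qquad L\le\frac1{\rho^2}.\tag{2.9}$$

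The steps preserve the norm, and a step of length $\ell$ lowers $x\cdot e$ by $\rho\ell$. So we also have

$$\xi\cdot\delta=0,\qquad\delta\cdot e=-\rho L/2.\tag{2.10}$$

We show that *for each $m\ge2$ there is a standard run of order $m$ with at least $(50\rho)^{1-m}$ steps.*

(a) *Order 2.* In the plane take a unit vector $e$ and the two unit vectors $u,a$ with $u\cdot e=a\cdot e=\rho$. Then $a\cdot u=-\cos\varphi$, where $\varphi=2\arcsin\rho$. Let $s$ be the largest even integer with $(s+1)\varphi\le1$.

One step leads from the point $a$ to $-a$. By (2.5), it can be followed by $s$ alternating steps with violations $\cos\varphi,\dots,\cos s\varphi$. They end at a unit vector $x^*$ with

$$h=u\cdot x^*=\cos(s+1)\varphi\ge\tfrac12.$$

If $x\to x'$ is a step of a homogeneous system, so is $-x'\to-x$. We thus obtain a run of $2s+1$ steps from $-x^*$ to $x^*$. After division by $h$ it has $\xi=0$, $|\delta|\le2$ and $L\le4(2s+1)$. Since $2s+1=1/\rho+O(1)$, it is standard and has enough steps.

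(b) *The enlarged system.* Let a standard run of order $m$ be given. Adjoin to $E_m$ two orthonormal vectors $g_1,g_2$, orthogonal to it, and put

$$t=\sin\psi\,\tan\tfrac12\theta=8\rho^3+O(\rho^5),$$

$$w'=\alpha_1g_1+\delta\sin\psi,\qquad v=\alpha_2g_2+t\xi.$$

Here $\alpha_1,\alpha_2>0$ are chosen to make $w'$ and $v$ unit vectors. This is possible by (2.9), and $\alpha_1>0.9$.

By (2.8) and (2.10), $v$ is orthogonal to $u$, $w'$ and $\delta$, while $u\cdot w'=\sin\psi$. The second formula in (2.6) therefore determines a vector $w$ such that $u,v,w$ are orthonormal. We add to the system the two inequalities with normals $a^\pm$.

Replace $e$ by $e'=e+\eta g_1$, where $\eta$ is determined by $w\cdot e'=1+\gamma$. By (2.6) and (2.10), this means

$$\alpha_1\eta=(1+\gamma)\cos\psi+\rho\sin\psi+\tfrac12\rho L\sin\psi.$$

Hence $0<\eta<4$ and $|e'|^2\le8(m+2)$. We have $v\cdot e'=0$, and so $a^\pm\cdot e'=\rho$. The products with the old normals are unchanged. Thus (2.7) holds for the new system.

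(c) *The insertion of the old run.* Let $P_\pm$ be the plane spanned by $g_1$ and $v\pm t\delta$. Let $R$ be the linear reflexion which reverses $\delta$. It fixes $g_1$ and $v$, and so maps $P_-$ onto $P_+$.

A point $x=\alpha g_1+\beta(v-t\delta)$ of $P_-$ has the projection $\beta t(\xi-\delta)$ on $E_m$. The old inequalities depend only on this projection. Consequently, *if $\beta=x\cdot v>0$, a copy of the old run on the scale $\beta t$ leads from $x$ to $Rx$.*

Next, *$T$ maps $P_+$ back onto $P_-$.* Indeed, the space spanned by $g_1,v,\delta$ contains $v$ and $w'$, so it is invariant under $T$. Within this space, $P_\pm$ has the normal $\delta\mp t|\delta|^2v$. The projections of these two normals on the plane of $v$ and $w'$ are

$$|\delta|^2\sin\psi\,\bigl(w'\mp v\tan\tfrac12\theta\bigr),$$

and their remaining components agree. By Lemma 2 (ii), $T$ carries the normal of $P_+$ to that of $P_-$.

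The points

$$x_\nu=(TR)^\nu(v-t\delta)\qquad(\nu=0,\pm1,\pm2,\dots)$$

therefore all lie in $P_-$, and they have the same norm $1+O(\rho^4)$. The map $R$ moves $x_\nu$ by at most $2t|\delta|\,|x_\nu|$, and $T$ moves $Rx_\nu$ by at most $\theta|x_\nu|$. The sum of these amounts is less than $12\rho^2$.

Put $M=\lfloor\rho^{-2}/2000\rfloor$. For $|\nu|\le M+1$, both $x_\nu$ and $Rx_\nu$ are within $1/100$ of $v$, and $u\cdot Rx_\nu=O(\rho^3)$. Thus a copy of the old run leads from $x_\nu$ to $Rx_\nu$, and by Lemma 2 (i) six further steps lead to $x_{\nu+1}$.

(d) *The new run is standard.* Take the run just found from $x_{-M}$ to $Rx_M$. Extend it by the preceding step, with normal $a^-$, and by the following step, with normal $a^+$. It contains $2M+1$ copies of the old run. Call its last point $x^*$. By Lemma 2 (i),

$$h=u\cdot x^*\ge1.9\rho,\qquad|x^*-v|\le0.01+2.2\rho.$$

Let $J$ be the linear map which fixes $v$ and reverses every vector orthogonal to $v$. Then

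$$JR=RJ,\qquad JTJ=T^{-1},\qquad Jx_0=Rx_0,\qquad Ja^+=-a^-.$$

The first three relations give $Jx_{-M}=Rx_M$. The fourth then shows that the first point of our run is $Jx^*$.

Divide the run by $h$. Its end points become $\xi'\mp\delta'$, where

$$\xi'=\frac{(x^*\cdot v)\,v}{h},\qquad\delta'=\frac{x^*-(x^*\cdot v)\,v}{h}.$$

Since $v\cdot u=v\cdot e'=0$, (2.8) holds. The first two bounds in (2.9) follow from the estimates for $h$ and $|x^*-v|$. Before the division, each group of six steps had length less than $17.2\rho$, and each inserted copy had length at most $1.01\,tL<8.2\rho$. The new length is therefore at most $26\rho(2M+1)/h<\rho^{-2}$.

We have obtained a standard run of order $m+2$. The number of steps has been multiplied by at least $2M+1\ge(50\rho)^{-2}$.

(e) *Order 3.* Take the three normals $u,a^\pm$ of § 6 in $E_3$, with $e=\rho u+(1+\gamma)w$. Then (2.7) holds and $v\cdot e=0$. Put $x_\nu=T^\nu v$. For $|\nu|\le M+1$ we have $|x_\nu-v|\le1/100$ and

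$$|u\cdot x_\nu|\le|x_\nu-v|\sin\psi<\rho/20.$$

So six steps lead from $x_\nu$ to $x_{\nu+1}$. The argument of (d) applies, with $R$ replaced by the identity and without insertions. It gives a standard run of order 3 with $12M+2\ge(50\rho)^{-2}$ steps.

The assertion about standard runs now follows by induction, since no condition on $\rho_0$ has depended on $m$.

Given $m\ge2$ and $\kappa$, put $\rho=3\sqrt m/\kappa$. If $\rho\le\rho_0$, then (2.7) and (1.7) show that a standard run satisfies (1.3). Hence

$$N(m,\kappa)\ge\left(\frac{\kappa}{150\sqrt m}\right)^{m-1}.$$

Take $c=\min(1/150,\rho_0/3)$. If $\rho>\rho_0$, or if $m=1$, the left side of (1.5) is at most 1. In these cases a single half-space, listed $m$ times, shows that $N(m,\kappa)\ge1$. Theorem 1 is proved.

## III. A Proof of Theorem 2

**8. Proof of the upper bound.** We attach to each point a finite set whose size decreases at every step. For a vector $\mu=(\mu_1,\dots,\mu_m)$ of non-negative integers, write

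$$|\mu|=\sum\mu_i,\qquad a_\mu=\sum\mu_ia_i,\qquad f_\mu=\sum\mu_if_i.$$

Call $\mu$ *admissible* if

$$|a_\mu|^2\le|\mu|.\tag{3.1}$$

Let $V(p)$ be the set of admissible $\mu$ with $f_\mu(p)>0$.

If $|p-z|\le\kappa r$ and $f_\mu(p)>0$, then $f_\mu(z)\le-r|\mu|$ gives

$$|\mu|<\kappa\,|a_\mu|.\tag{3.2}$$

For $\mu\in V(p)$ we conclude from (3.1) that $1\le|\mu|<\kappa^2$, and so $|\mu|\le k$. At each point of a run satisfying (1.3), the set $V(p)$ thus has at most $\binom{m+k}{k}-1$ elements. The upper bound in (1.6) is now a consequence of the following lemma.

LEMMA 3. *If $p\to p'$ is a step of a run satisfying (1.3), then $V(p')$ has fewer elements than $V(p)$.*

*Proof.* Let $p'=p-2da_j$, where $d=f_j(p)>0$. Suppose that $\mu$ is gained in this step, that is, $\mu$ is admissible and $f_\mu(p)\le0<f_\mu(p')$. Put $\sigma=-a_\mu\cdot a_j$. Since

$$f_\mu(p')=f_\mu(p)+2\sigma d,$$

we have $\sigma>0$. Let $\mu^*$ be obtained from $\mu$ by adding the positive integer $\tau=\lceil2\sigma\rceil$ to its $j$th coordinate.

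(a) *The vector $\mu^*$ is lost in the step.* It is admissible, because

$$|a_{\mu^*}|^2=|a_\mu|^2+\tau(\tau-2\sigma)\le|\mu|+\tau=|\mu^*|.\tag{3.3}$$

It belongs to $V(p)$ and not to $V(p')$, because

$$f_{\mu^*}(p)=f_\mu(p)+\tau d\ge f_\mu(p')>0,$$

$$f_{\mu^*}(p')=f_\mu(p')-\tau d\le f_\mu(p)\le0.$$

(b) *Different $\mu$ give different $\mu^*$.* The coordinates other than the $j$th are unchanged. With these held fixed, raising $\mu_j$ by 1 lowers $\sigma$ by 1 and $\tau$ by 2. So $\mu_j^*=\mu_j+\tau$ is a strictly decreasing function of $\mu_j$.

(c) *One further vector is lost.* The $j$th unit vector is admissible, and $f_j(p)>0>f_j(p')$. It is not of the form $\mu^*$, for a vector $\mu$ whose other coordinates vanish has $\sigma=-\mu_j\le0$.

More vectors are therefore lost than gained.

**9. Proof of the lower bound.** We discard those $q_s$ which are zero, and use each remaining one to add a dimension. We start from the space of dimension zero and the run with no steps.

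Suppose that a system in a space $E$ has a run of $N$ steps from $x$ to $x'$, and let $q$ be the next of the $q_s$. Adjoin a unit vector $g$ orthogonal to $E$. For a large number $\ell$, define the unit vector

$$a=\frac{x'-x}{\ell}+\Bigl(1-\frac{|x'-x|^2}{\ell^2}\Bigr)^{1/2}g.$$

The old inequalities depend only on the projection of a point on $E$. The translation by $-\ell a$ restores this projection from $x'$ to $x$. We can therefore perform the old run $q+1$ times, with one such translation between each performance and the next.

For each of these $q$ translations we add an inequality with normal $a$, whose hyperplane bisects the segment travelled. The translation is then a step. The enlarged system has a run of $N'$ steps, where

$$N'+1=(q+1)(N+1).$$

At the end we have $m$ inequalities and a run of $\prod(q_s+1)-1$ steps. There are at most $k$ distinct normals. By choosing each $\ell$ large enough, we can make the scalar product of any two of them less than a prescribed $\eta>0$ in absolute value. Their sum $e$ then satisfies

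$$a_i\cdot e\ge1-k\eta,\qquad|e|^2\le k(1+k\eta).$$

Since $\sqrt k<\kappa$, (1.7) shows that (1.3) holds when $\eta$ is small. This proves (1.6). Taking all $q_s\ge\lfloor m/k\rfloor$ gives $N(m,\kappa)+1\ge(m/k)^k$, and the last assertion of Theorem 2 follows.

## IV. Over-relaxation in Arbitrary Order

**10. Statement of the problem.** A *relaxed step* with parameter $\lambda$ replaces a point $p$ with $f_j(p)>0$ by

$$p'=p-\lambda f_j(p)\,a_j.\tag{4.1}$$

No fixed $\lambda<2$ gives termination for all systems with interior points **(7**, § 3**)**. For a given system of this kind and the rule of the most distant half-space, Goffin **(5)** showed that values of $\lambda$ sufficiently near 2 do give termination. We ask whether the bound of Theorem 2 survives when the order is free and the parameter stays near 2.

**11. The main result.**

THEOREM 3. *Assume (1.3). Let $1<\lambda_0\le2$, and suppose that*

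$$\varepsilon=\kappa\,\frac{2-\lambda_0}{\lambda_0-1}<1.$$

*Let $k'$ be the largest integer less than $\kappa^2/(1-\varepsilon)$. Then every sequence of relaxed steps starting from $p_0$, with arbitrary indices and arbitrary parameters in $[\lambda_0,2]$, has at most $\binom{m+k'}{k'}-1$ steps.*

*Proof.* A relaxed step ends on the segment joining $p$ to its mirror image, so the distance to $z$ does not increase. Put $K=1/(1-\varepsilon)$, and now call $\mu$ admissible if $|a_\mu|^2\le K|\mu|$. Define $V(p)$ as before. By (3.2), at every point of the sequence the elements of $V(p)$ satisfy

$$|a_\mu|<K\kappa,\qquad1\le|\mu|<K\kappa^2.$$

It suffices to show that the size of $V(p)$ again decreases at every step.

Consider a step (4.1), put $d=f_j(p)$, and let $\mu$ be gained. With $\sigma=-a_\mu\cdot a_j$ we have $f_\mu(p')=f_\mu(p)+\lambda\sigma d$ and $0<\sigma<K\kappa$. Define $\mu^*$ as in § 8, but with

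$$\tau=\lceil\omega\sigma\rceil,\qquad\omega=\frac{\lambda}{\lambda-1}.$$

Since $2\le\omega\le2+\varepsilon/\kappa$, we have $\tau-2\sigma\le1+\varepsilon K=K$. The identity in (3.3) then shows that $\mu^*$ is admissible. Also $\tau\ge(\lambda-1)\tau\ge\lambda\sigma$, so that

$$f_{\mu^*}(p)=f_\mu(p)+\tau d\ge f_\mu(p')>0,$$

$$f_{\mu^*}(p')=f_\mu(p')-(\lambda-1)\tau d\le f_\mu(p)\le0.$$

Thus $\mu^*$ is lost. Raising $\mu_j$ by 1 lowers $\tau$ by at least 2, so the correspondence $\mu\to\mu^*$ is one-to-one. As before, the $j$th unit vector is lost and is not of the form $\mu^*$. This completes the proof.

## References

1. J. S. Athreya, K. Burdzy and M. Duarte, *On pinned billiard balls and foldings*, Indiana Univ. Math. J., *70* (2021); arXiv:1807.08320.

2. D. Burago and S. Ivanov, *Examples of exponentially many collisions in a hard ball system*, Ergodic Theory Dynam. Systems, *41* (2021).

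3. K. Burdzy and M. Duarte, *Upper bound on the number of collisions of pinned billiard balls*, arXiv:2203.09013 (2022).

4. L. Chen, *On estimates of the number of collisions for billiards in polyhedral angles*, arXiv:math/0610257 (2006).

5. J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., *5* (1980), 388–414.

6. J. E. Humphreys, *Reflection groups and Coxeter groups* (Cambridge, 1990).

7. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Can. J. Math., *6* (1954), 393–404.

8. A. B. J. Novikoff, *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata, *12* (1962), 615–622.

9. Ya. G. Sinai, *Billiard trajectories in a polyhedral angle*, Russian Math. Surveys, *33* (1978), no. 1, 219–220.
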